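\documentclass[10pt, conference, onecolumn, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Blocking without Repacking in Caching Systems with Large Catalogues and Growing Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a loss model of content delivery in which $n$ servers of bounded bandwidth each store $d$ out of $m$ contents. Requests are Poisson, service times have an arbitrary distribution with unit mean, and accepted requests are never moved. We minimize the blocking probability over all replication and online matching policies when $m$ is proportional to $n$, $d\to\infty$, $d=o(n^{1/3})$, and each content has at least a fixed fraction of the average popularity. Let $\kappa$ be the total bandwidth multiplied by $d/m$. At a fixed load $\rho<1$ the minimum is $d^{-(1-\rho+o(1))\kappa}$. At $\rho=1$ it is $(1+o(1))\kappa^{-1}\log_2\log_2\kappa$. At a fixed load $\rho>1$ it exceeds $1-1/\rho$ by $O(1/\kappa)$, and this order is exact for equal popularities. The upper bounds hold for arbitrary popularities. For unit bandwidths and exponential service times, we also show that matching to a random available server misses the optimal rates at loads $\rho\le1$, whatever the replication.
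\end{abstract}

\section{Introduction}

A content delivery network relieves its central server by copying contents onto many edge servers. Each edge server holds a small part of the catalogue and streams to a few users at a time. A request that is not served at the edge immediately is blocked and goes to the central server. The operator chooses what each server stores and where each request is sent.

Mukhopadhyay, Hegde and Lelarge~\cite{MHL} studied these two choices jointly, for matching policies that never \emph{repack}, that is, never move a request in service. Their main dynamic result \cite[Theorem~4]{MHL} assumes a fixed catalogue and exponential service times. It shows that a greedy replication with random available server (RAS) matching has blocking probability tending to $(1-1/\rho)^+$, the smallest possible value at load $\rho$. They asked for the optimal combination of replication and matching when the number of contents grows in proportion to the number of servers.

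In that regime memory is a bottleneck, and the question is how close to $(1-1/\rho)^+$ a given memory allows one to come. We answer it asymptotically for large memory. Suppose that $n$ servers of bounded bandwidth have total bandwidth $N$, and that each stores $d$ of the $m$ contents. Put $\kappa=Nd/m$. Let $m=\Theta(n)$, $d\to\infty$ and $d=o(n^{1/3})$, and let every content have at least a fixed fraction of the average popularity. For any fixed load and service time distribution, Theorem~\ref{thm:main} shows that the minimal blocking probability is
\[
P^*=\begin{cases}
d^{-(1-\rho+o(1))\kappa}, & \rho<1,\\[2pt]
(1+o(1))\,\kappa^{-1}\log_2\log_2\kappa, & \rho=1,\\[2pt]
1-1/\rho+O(1/\kappa), & \rho>1.
\end{cases}
\]
The paper makes the following contributions.

\begin{itemize}
\item We prove lower bounds for every replication and every online matching policy without repacking, under the above condition on popularities. The key fact is that blocking can decay at most doubly exponentially in the average free bandwidth available to a content.

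\item We construct policies that attain these rates for arbitrary popularities and service time distributions. The policy for $\rho\ge1$ is centralized and needs samples from the service time distribution.

\item For unit bandwidths, exponential service times and the same condition on popularities, we show that RAS blocks with probability $\Omega(\ln\kappa/\kappa)$ at $\rho=1$ and at least $e^{-O(\kappa)}$ at $\rho<1$, under any replication. Optimizing the replication alone is therefore not enough.
\end{itemize}

\paragraph*{Related Work}
Besides~\cite{MHL}, the closest papers are \cite{TM,LLM12,LLM14}. For catalogues that scale with the system, Tan and Massouli\'e~\cite{TM} showed that full efficiency requires unbounded memory. They also showed that unbounded memory suffices under a suitable acceptance rule. Thus convergence to $(1-1/\rho)^+$ is not new; our contribution is the optimal rate. Leconte, Lelarge and Massouli\'e~\cite{LLM12} proved that greedy matching is fully efficient in underload when memory is logarithmic in the system size, and they characterized the inefficiency of maximum matching, which repacks. In~\cite{LLM14} they analyzed RAS on random replications by a mean-field heuristic, which predicts a loss of roughly $\rho^{\kappa}$ in underload. Our exponent is larger by a factor of order $\ln d$. Optimal degrees have also been found for two-stage flexibility problems~\cite{LNWX}, where matching takes place after all demand is seen. We know of no earlier matching upper and lower bounds for the joint problem considered here.

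Several ingredients are borrowed. Doubly exponential recursions come from the analysis of balanced allocations~\cite{ABKU}, and the use of ordered layers is inspired by V\"ocking~\cite{Vocking}. Protecting the last free unit of bandwidth is trunk reservation~\cite{Kelly}. Two-layer overflow systems are classical; see~\cite{JL}. Making a real system follow independent virtual ones is close to an idea used for restless bandits in~\cite{HXCW}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:algos} describes the policies. Section~\ref{sec:dyn} gives their performance and the main theorem, and Section~\ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\section{System model}
\label{sec:model}

\subsection{Server and storage model}

There are $n$ servers and $m$ contents. Server $s$ has an integer bandwidth $U_s\in[1,U]$, which we view as $U_s$ \emph{slots}, each able to hold one request. Every server can store $d$ contents, where $1\le d\le m$. We write
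\[
N=\sum_sU_s,\qquad \kappa=\frac{Nd}{m}.
\]
When all caches are full, $\kappa$ is the average number of slots able to serve a content. The replication, or \emph{allocation}, is chosen at time $0$, possibly at random, and does not change. If memory sizes differ, our upper bounds apply with $d$ the smallest size and our lower bounds with $d$ the largest.

\subsection{Service model}

Requests for the contents form independent Poisson processes with known rates $\lambda_c>0$. The total rate is $\lambda=\sum_c\lambda_c$ and the load is $\rho=\lambda/N$. For $\theta\in(0,1]$, the popularities are \emph{$\theta$-flat} if $\lambda_c\ge\theta\lambda/m$ for all $c$. For example, Zipf popularities with exponent $\alpha\in[0,1)$ are $(1-\alpha)$-flat.

Service times are i.i.d.\ with a law $G$ on $(0,\infty)$ of mean one. We fix $\tau_G>0$ such that a service time exceeds $\tau_G$ with probability at least $1/2$.

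The system starts empty. Each request is either blocked or placed in a free slot of a server storing its content, where it stays until it completes. The decision may be randomized and may depend on the whole past, on the rates and on $G$. It may not depend on future arrivals or on the service time of the request itself. A \emph{policy} is an allocation together with such a matching rule. The RAS rule chooses uniformly among the servers that store the content and have a free slot.

The blocking probability of a policy is
\[
P=\limsup_{t\to\infty}\frac{\E[\text{number of requests blocked in }[0,t]]}{\lambda t},
\]
and $P^*$ is its infimum over all policies. The fraction of unused bandwidth is $\eps=1-\rho(1-P)$, so that
\begin{equation}
P=1-\frac1\rho+\frac{\eps}{\rho}.
\label{eq:Peps}
\end{equation}
For $\rho\ge1$ we put
\[
\eta=\rho-1+\frac1\kappa,\qquad \ell=\log_2\log_2\Big(4+\frac1\eta\Big).
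\]

\section{Optimal blocking: Lower bounds}
\label{sec:lower}

Our first theorem, proved in Appendix~\ref{pf:lower}, applies to all policies.

\begin{theorem}
\label{thm:lower}
Let the popularities be $\theta$-flat. Every policy satisfies the following.
\begin{enumerate}
\item[(i)] If $1\le\rho\le2$ and $\kappa\ge1/\tau_G$, then
\[
\kappa\eps\ge\ell-\log_2\log_2\frac{2\ell+8}{\theta}-6 .
\]
\item[(ii)] If $\rho<1$, $\theta$ and $G$ are fixed and $d,\kappa\to\infty$, then $P\ge d^{-(1-\rho+o(1))\kappa}$, uniformly over policies.
\item[(iii)] If all popularities are equal, then $\eps\ge1/(1+\rho\kappa)$.
\end{enumerate}
\end{theorem}

The idea behind (i) is as follows. Suppose that a fraction $x$ of the contents have exactly $j$ free slots. Free slots are scarce, so these contents must share them, and serving one content takes a slot from many others. A fraction of roughly $x^2$ is soon left with $j-1$ free slots. Starting from $j$ free slots, there is room for only $j$ such squarings before requests are blocked.

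RAS obeys a stronger lower bound, proved in Appendix~\ref{pf:ras}.

\begin{proposition}
\label{prop:ras}
Let $U=1$, let service times be exponential, and let the popularities be $\theta$-flat. Under RAS, every fixed allocation has
\[
P\ge\frac\theta2\exp\Big(-\Big(2+\frac4{\theta\rho}\Big)\kappa\eps\Big).
\]
In particular, for fixed $\theta$ and $\rho$ and as $\kappa\to\infty$, we have $P=\Omega(\ln\kappa/\kappa)$ if $\rho=1$ and $P\ge e^{-O(\kappa)}$ if $\rho<1$.
\end{proposition}

\section{Allocation and matching algorithms}
\label{sec:algos}

We use two simple devices.

A \emph{block} is a set of servers with identical caches. It is \emph{full} when it has no free slot. Given target sizes with sum $N$, the servers can be divided into blocks whose numbers of slots differ from the targets by less than $U$. To see this, lay the servers along $[0,N]$ as intervals of lengths $U_s$, cut according to the targets, and move each cut right to the nearest endpoint of a server.

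Given $M\ge1$, we divide the requests for content $c$ uniformly at random into $\lceil m\lambda_c/(M\lambda)\rceil$ \emph{streams}. This gives at most $(1+1/M)m$ independent Poisson streams, each carrying at most a fraction
\[
a=M/m
\]
of the traffic. To store a stream means to store its content. Neither contents nor individual requests are split.

\subsection{The \texttt{partition} policy}

This policy is a baseline. Divide the catalogue into $\lceil m/d\rceil$ groups of at most $d$ contents. Store a group of total rate $x$ on a block of target size $x/\rho$, and match by RAS.

\subsection{The \texttt{reserve} policy, for $1\le\rho\le2$}

\emph{Parameters.} Let $H=256$, $M=\ln\kappa$ and
\[
b=\Big\lceil\Big(1+\frac3M\Big)\frac md\Big\rceil,\qquad
\bar\gamma=\tfrac12\log_2\min(d,\kappa),\qquad
L=H+\lceil\ell\rceil+\Big\lceil\frac{\log_2\kappa}{\bar\gamma}\Big\rceil .
\]
For $1\le j\le L-H$ set
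\[
\gamma_j=\min(2^j+1,\bar\gamma),\qquad p_{H+j}=\frac{2^{-\gamma_j}}4,\qquad w_{H+j}=\frac1{H(j+1)^2}.
\]
For $i\le H$ set $p_i=1/8$, and choose $w_1=\dots=w_H$ so that $\sum_{i=1}^Lw_i=1$. This common value lies in $[1/(2H),1/H]$.

\emph{Allocation.} Form $L$ layers of $b$ blocks each. A block $B$ in layer $i$ has target size $w_iN/b$, and $g_B$ denotes its actual number of slots. Each stream picks one block in each layer, uniformly and independently. If a block is picked by more than $d$ streams, all of those streams are discarded and their requests are blocked. Every other stream is stored on its $L$ blocks.

\emph{Matching.} A block $B$ in layer $i$ with $y$ free slots has the target rate
\begin{equation}
r_B(y)=\begin{cases}0,&y=0,\\ p_i\,g_B,&y=1,\\ 2g_B/(Hw_i),&y\ge2.\end{cases}
\label{eq:rates}
\end{equation}
A block thus fills quickly until one slot is left, and gives up that slot slowly.

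In state $\mathbf y=(y_B)$, the dispatcher computes a maximum flow $(\phi_{vB})$ from the streams to the blocks that store them. Stream $v$ supplies at most its rate $\lambda_v$, and block $B$ absorbs at most $r_B(y_B)$. Let $\Phi(\mathbf y)$ be the value of this flow. A request of stream $v$ is sent to $B$ with probability $\phi_{vB}/\lambda_v$ and is blocked with the remaining probability.

In addition, at rate $r_B(y_B)-\sum_v\phi_{vB}$, the dispatcher withholds a free slot of $B$ for an independent time with law $G$. A withheld slot serves no request and is not counted in $y_B$. This is bookkeeping at the dispatcher, so the policy is allowed by Section~\ref{sec:model}.

\subsection{The \texttt{grid} policy, for $\rho<1$}

Let $M=\ln d$, $b=\lceil(1+1/M)m/d\rceil$ and $h=\lceil4M^3\rceil$. Form $b$ blocks called \emph{rows}, of target size $(\rho+3/M)N/b$, and $b$ further blocks called \emph{columns}, of target size $(1-\rho-3/M)N/b$. Number the streams $v=0,1,\dots$ in order of nonincreasing rate. Store stream $v$ on row $v\bmod b$ and on column $\lfloor v/d\rfloor$. No block receives more than $d$ streams.

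A request goes to its row if the row is not full. Otherwise it goes to its column, provided that the column is not full and fewer than $h$ streams of that column have a full row. In all other cases it is blocked.

\section{Dynamics of the system: Optimal rates}
\label{sec:dyn}

\subsection{Performance of the policies}

The baseline has an elementary bound, proved in Appendix~\ref{pf:partition}.

\begin{proposition}
\label{prop:partition}
For all values of the parameters and every $G$, the \texttt{partition} policy has
\[
P\le\Big(1-\frac1\rho\Big)^++\sqrt{\frac2{\rho\kappa}}+\frac{2U}{\rho\kappa}.
\]
\end{proposition}

For a fixed catalogue we have $\kappa=\Theta(n)$. Proposition~\ref{prop:partition} then gives the limiting blocking probability of \cite[Theorem~4]{MHL}, with a different allocation, for every $G$ and with error $O(n^{-1/2})$.

Withholding slots makes the blocks of the \texttt{reserve} policy exactly independent, so its analysis needs no fluid limit. The next lemma is proved in Appendix~\ref{pf:blocks}.

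\begin{lemma}
\label{lem:blocks}
Under the \texttt{reserve} policy, the state $\mathbf y(t)$ has a limiting law that depends neither on $G$ nor on the blocks picked by the streams. Under this law the $y_B$ are independent, and for $B$ in layer $i$ with $g_B\ge1$,
\[
\Prob(y_B=0)\le p_i,\qquad \E y_B\le1+Hw_i,\qquad \E\, r_B(y_B)=g_B-\E y_B .
\]
\end{lemma}

Since the $w_i$ sum to one, a stream sees on average at most $L+H$ free slots. The main work is to show that the flow nearly meets the target rates, so that few slots are withheld. This is done in Appendix~\ref{pf:reserve} and gives the following bound.

\begin{theorem}
\label{thm:reserve}
There is a number $\kappa_0$, depending only on $U$, with the following property. If $1\le\rho\le2$, $\kappa\ge\kappa_0$, $d\ge(\ln\kappa)^{10}$ and $m\ge d\kappa^2$, then for all popularities and every $G$ the \texttt{reserve} policy has
\[
\kappa\eps\le\ell+\frac{2\ln\kappa}{\ln d}+528 .
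\]
\end{theorem}

The corresponding result in underload is proved in Appendix~\ref{pf:grid}.

\begin{theorem}
\label{thm:grid}
Fix $\rho<1$ and $U$. Suppose that $d\to\infty$, $\kappa/(\ln d)^3\to\infty$ and $m\ge d^2$. Then the \texttt{grid} policy has $P\le d^{-(1-\rho-o(1))\kappa}$, uniformly over popularities and over $G$.
\end{theorem}

\subsection{Asymptotic optimality}

We now combine the upper and lower bounds.

\begin{theorem}
\label{thm:main}
Fix $\rho$, $U$, $\theta$ and $G$. Consider a sequence of systems with $\theta$-flat popularities in which $m=\Theta(n)$, $d\to\infty$ and $d=o(n^{1/3})$.
\begin{enumerate}
\item[(i)] If $\rho<1$, then $\ln P^*=-(1-\rho+o(1))\,\kappa\ln d$.
\item[(ii)] If $\rho=1$, then
\[
\log_2\log_2\kappa-O(\ln\ln\ln\ln\kappa)\le\kappa P^*\le\log_2\log_2\kappa+O(1).
\]
\item[(iii)] If $\rho>1$, then $P^*=1-1/\rho+O(1/\kappa)$. For equal popularities, $P^*=1-1/\rho+\Theta(1/\kappa)$.
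\end{enumerate}
The upper bounds on $P^*$ hold without the flatness assumption.
\end{theorem}

\begin{proof}
Since $n\le N\le Un$, we have $\kappa=\Theta(d)$ and $m/(d\kappa^2)\to\infty$. Hence the size conditions of Theorems~\ref{thm:lower}--\ref{thm:grid} eventually hold, and $\ln\kappa/\ln d\to1$.

Part (i) follows from Theorems~\ref{thm:lower}(ii) and~\ref{thm:grid}. If $\rho=1$, then $P=\eps$ and $\ell=\log_2\log_2\kappa+o(1)$, so (ii) follows from Theorems~\ref{thm:lower}(i) and~\ref{thm:reserve}.

If $1<\rho\le2$, then $\ell=O(1)$ and Theorem~\ref{thm:reserve} gives $\eps=O(1/\kappa)$. If $\rho>2$, first block each request independently with probability $1-2/\rho$, and apply the policy for load $2$ to the rest. The throughput, and hence $\eps$, is that of the system with load $2$. Part (iii) now follows from \eqref{eq:Peps}, $\eps\ge0$ and Theorem~\ref{thm:lower}(iii).
\end{proof}

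The same bounds describe the passage from (iii) to (ii). If $\rho\downarrow1$ at any speed and the other assumptions are kept, the minimal value of $\kappa\eps$ is $(1+o(1))\ell$.

\section{Conclusions}
\label{sec:concl}

For catalogues proportional to the number of servers, flat popularities and growing memory $d=o(n^{1/3})$, we found the optimal blocking exponent in underload and the leading term of the optimal blocking probability at critical load. Neither depends on the service time distribution or on the particular flat popularity profile.

These results are asymptotic in the memory. We have not found the exact optimum for fixed $d$, or the constant in Theorem~\ref{thm:main}(iii). The constants in Theorem~\ref{thm:reserve}, including $\kappa_0$, are very large, and we make no claim about systems of practical size. It would be useful to know whether a local rule that does not use $G$ attains the same rate at critical load.

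\begin{thebibliography}{99}

\bibitem{MHL}
A.~Mukhopadhyay, N.~Hegde, and M.~Lelarge.
Optimal content replication and request matching in large caching systems.
arXiv:1801.02889, 2018.

\bibitem{TM}
B.~Tan and L.~Massouli\'e.
Optimal content placement for peer-to-peer video-on-demand systems.
{\em IEEE/ACM Trans. Networking}, 21(2):566--579, 2013.

\bibitem{LLM12}
M.~Leconte, M.~Lelarge, and L.~Massouli\'e.
Bipartite graph structures for efficient balancing of heterogeneous loads.
{\em SIGMETRICS Perform. Eval. Rev.}, 40(1):41--52, 2012.

\bibitem{LLM14}
M.~Leconte, M.~Lelarge, and L.~Massouli\'e.
Adaptive replication in distributed content delivery networks.
arXiv:1401.1770, 2014.

\bibitem{LNWX}
W.~Li, X.~Niu, Y.~Wei, and J.~Xu.
Optimality of random regular graphs in sparse network designs.
arXiv:2606.14995, 2026.

\bibitem{ABKU}
Y.~Azar, A.~Z. Broder, A.~R. Karlin, and E.~Upfal.
Balanced allocations.
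{\em SIAM J. Comput.}, 29(1):180--200, 1999.

\bibitem{Vocking}
B.~V\"ocking.
How asymmetry helps load balancing.
{\em J. ACM}, 50(4):568--589, 2003.

\bibitem{Kelly}
F.~P. Kelly.
Loss networks.
{\em Ann. Appl. Probab.}, 1(3):319--378, 1991.

\bibitem{JL}
M.~Jonckheere and L.~Leskel\"a.
Stochastic bounds for two-layer loss systems.
arXiv:0708.1927, 2007.

\bibitem{HXCW}
Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang.
Restless bandits with average reward: Breaking the uniform global attractor assumption.
In {\em Proc. NeurIPS}, 2023.

\bibitem{Harris}
T.~E. Harris.
A correlation inequality for Markov processes in partially ordered state spaces.
{\em Ann. Probab.}, 5(3):451--454, 1977.

\bibitem{Brumelle}
S.~L. Brumelle.
A generalization of Erlang's loss system to state dependent arrival and service rates.
{\em Math. Oper. Res.}, 3(1):10--16, 1978.

\bibitem{Zachary}
S.~Zachary.
A note on insensitivity in stochastic networks.
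{\em J. Appl. Probab.}, 44(1):238--248, 2007.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:lower}}
\label{pf:lower}

\emph{A random window.}
Fix a policy and $\tau\in(0,\tau_G]$. Let $t_0$ be uniform on $[0,t]$ and independent of the system, and consider the window $(t_0,t_0+\tau]$. As $t\to\infty$, the expected number of requests blocked in the window is at most $\lambda\tau P+o(1)$. The expected number of departures in it is at most $\lambda\tau+o(1)$.

The expected number of free slots at $t_0$ is at most $N\eps+o(1)$. Indeed, a request accepted before $t-x$ with service time $\sigma$ occupies a slot for at least $\min(\sigma,x)$ time units in $[0,t]$, and its acceptance is independent of $\sigma$. So the lower limit of the expected number of busy slots at $t_0$ is at least $\lambda(1-P)\E\min(\sigma,x)$. This tends to $N(1-\eps)$ as $x\to\infty$.

Call a request \emph{long} if its service time exceeds $\tau$. Call a slot \emph{open} at $t_0$ if it is free or its current request leaves by $t_0+\tau$. An open slot \emph{closes} when it accepts a long request in the window. Every request accepted in the window must use an open slot.

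Let $J$ be the number of open slots at $t_0$, and let $K=\kappa(\eps+\rho\tau)$. The above estimates give $\E J\le mK/d+o(1)$. Fix an integer $k>K+1$ and a number $P'>P$, and take $t$ so large that
\begin{equation}
\E J\le(k-1)m/d,\qquad \E[\text{requests blocked in the window}]\le\lambda\tau P'.
\label{eq:window}
\end{equation}

For $0\le u\le\tau$, let $W_c(u)$ be the number of slots open at $t_0+u$ on servers storing $c$. It is nonincreasing in $u$. Hence
\[
F_j(u)=\frac1m\sum_c\Prob(W_c(u)\le j)
\]
is nondecreasing in $u$, and $F_{-1}=0$. Since $\sum_cW_c(0)\le dJ$, Markov's inequality and \eqref{eq:window} give
\begin{equation}
F_{k-1}(0)\ge1/k.
\label{eq:start}
\end{equation}

We use the filtration that reveals $t_0$ and the policy's random seed at the start, and each service time just after the decision on that request. The set of open slots is adapted to it. Long requests for each content arrive with intensity at least $\theta\lambda/(2m)$. At every instant, the past determines for each content whether a request for it would be blocked and, if not, which slot it would get.

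\emph{Part (i).}
Take $\tau=1/\kappa$ and $k=\lfloor\kappa\eps\rfloor+4$. Then $K=\kappa\eps+\rho<k-1$. Also $\lambda\tau=\rho m/d$, so $\E J\le k\lambda\tau$. Let $\beta(u)$ be the expected fraction of contents whose request would be blocked at $t_0+u$. By flatness and \eqref{eq:window},
\begin{equation}
\int_0^\tau\beta(u)\,du\le\tau P'/\theta .
\label{eq:beta}
\end{equation}
Put $\delta=kP'/\theta$. For $-1\le j\le k-1$ let $u_j=\tau(k-1-j)/k$ and $x_j=F_j(u_j)$.

Fix $0\le j\le k-1$. Let $D(u)$ be the set of contents with $W_c(u-)=j$ whose request would be accepted at $t_0+u$. Let $z$ be the average of $\E|D(u)|/m$ over the interval $[u_j,u_{j-1}]$, which has length $\tau/k$. For almost every $u$ we have $\E|D(u)|/m\ge F_j(u)-F_{j-1}(u)-\beta(u)$. Monotonicity and \eqref{eq:beta} therefore give
\begin{equation}
z\ge x_j-x_{j-1}-\delta .
\label{eq:z}
\end{equation}
If $j=0$, then $D(u)$ is empty, and so $x_0\le\delta$.

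Now let $j\ge1$. For an open slot $o$, let $n_o$ be the number of contents in $D(u)$ whose request would get $o$. A long request for any one of them closes $o$, which lowers $W_c$ to $j-1$ for all $n_o$ of them. So the number of contents with $W_c\le j-1$ grows at a conditional expected rate of at least
\[
\frac{\theta\lambda}{2m}\sum_on_o^2\ge\frac{\theta\lambda}{2m}\,\frac{|D(u)|^2}{J},
\]
where $0/0=0$. Take expectations, integrate over the interval, and apply the Cauchy--Schwarz inequality jointly in time and probability. This gives
\[
x_{j-1}\ge\frac{\theta\lambda\tau}{2k\,\E J}\,z^2\ge\frac{\theta z^2}{2k^2}.
\]
Let $A=(2+k\sqrt{2/\theta})^2$, so that $A\le12k^2/\theta$. By \eqref{eq:z} and $x_{j-1}\le\sqrt{x_{j-1}}$,
\[
x_j\le\delta+(\sqrt A-1)\sqrt{x_{j-1}} .
\]
If $\delta\le1$, induction gives $x_j\le A\,\delta^{2^{-j}}$. By \eqref{eq:start} we have $x_{k-1}\ge1/k$, so $\delta\ge(kA)^{-2^{k-1}}$. This bound is trivial if $\delta>1$. Letting $P'\downarrow P$, we obtain
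\[
P\ge\frac\theta k\Big(\frac{12k^3}{\theta}\Big)^{-2^{k-1}}\ge\Big(\frac{2k}\theta\Big)^{-2^{k+1}} .
\]
On the other hand, \eqref{eq:Peps} gives $P\le\rho-1+k/\kappa\le k\eta$. Hence $4+1/\eta\le(2k/\theta)^{2^{k+2}}$, that is,
\[
\ell\le k+2+\log_2\log_2(2k/\theta).
\]
If $\kappa\eps\ge\ell$ there is nothing to prove. Otherwise $k\le\ell+4$, and (i) follows from $\kappa\eps\ge k-4$.

\emph{Part (ii).}
Take $\tau=1/\ln d$, which is at most $\tau_G$ for large $d$, and take $k=\lfloor K\rfloor+2$. We may assume $P\le1/\ln d$, since otherwise the claim is immediate. Then $\eps=1-\rho+o(1)$ and $k=(1-\rho+o(1))\kappa$.

The number of long requests for $c$ in the window is Poisson and independent of $W_c(0)$. Its mean is at least $\mu=\theta\lambda\tau/(2m)=\theta\rho\kappa\tau/(2d)$. If $W_c(0)\le k-1$ and at least $k$ long requests for $c$ arrive, one of them is blocked. Thus \eqref{eq:window} and \eqref{eq:start} give $\lambda\tau P'\ge(m/k)\,e^{-\mu}\mu^k/k!$. Using $k!\le k^{k-1}$ and letting $P'\downarrow P$,
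\[
P\ge\frac{\theta}{2k}\,e^{-\mu}\Big(\frac\mu k\Big)^{k-1}.
\]
Here $\mu=o(\kappa)$ and $\mu/k=\Theta(1/(d\ln d))$, which proves (ii).

\emph{Part (iii).}
A slot accepts requests only when it is free, and then at rate at most $d\lambda/m=\rho\kappa$. The bound on the number of free slots gives $N(1-\eps)=\lambda(1-P)\le\rho\kappa N\eps$. \qed

\section{Proof of Proposition~\ref{prop:ras}}
\label{pf:ras}

The set of busy servers is a finite Markov chain. A busy server becomes free at rate $1$. A free server $s$ becomes busy at rate $\sum_c\lambda_c/I_c$, where $c$ ranges over its cache and $I_c$ is the number of free servers storing $c$. This rate increases with the busy set, so the chain is monotone.

Harris's theorem~\cite{Harris} states that a monotone chain on a finite partially ordered set, which jumps only between comparable states, preserves positive correlation of increasing functions. Starting from the empty state, we conclude that the stationary law has this property. Let $\eps_s$ be the stationary probability that $s$ is free, so that $\sum_s\eps_s=n\eps$. A request for $c$ is then blocked with probability at least $\prod_s(1-\eps_s)$, where the product is over the servers storing $c$.

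Call a content \emph{ordinary} if it is stored on at most $2\kappa$ servers. There are at most $nd=\kappa m$ copies in total, so at least $m/2$ contents are ordinary. Suppose that $s$ stores $v_s\ge1$ ordinary contents. When free, it receives requests at rate at least $v_s\theta\lambda/(2\kappa m)=v_s\theta\rho/(2d)$. Balancing its arrivals and departures gives $1-\eps_s\ge\eps_sv_s\theta\rho/(2d)$. Hence
\[
-v_s\ln(1-\eps_s)\le v_s\eps_s\Big(1+\frac{\eps_s}{1-\eps_s}\Big)\le d\,\eps_s\Big(1+\frac2{\theta\rho}\Big).
\]
Summing over $s$, we see that the average of $-\ln\prod_s(1-\eps_s)$ over ordinary contents is at most $(2+4/(\theta\rho))\kappa\eps$. Jensen's inequality and flatness give the stated bound. The two consequences follow from $\eps=P$ at $\rho=1$, and from $\eps\le1$. \qed

\section{Proof of Proposition~\ref{prop:partition}}
\label{pf:partition}

A block with rate $x$ and $g$ slots is an Erlang loss system. For every $G$, its limiting occupancy $X$ is Poisson with mean $x$, conditioned on $X\le g$~\cite{Kelly}. Let $l=x\Prob(X=g)$ be its loss rate and let $f=g-\E X$. From $\E X=x-l$ and $\E X(X-1)=x\E X-gl$ we get
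\[
l-f=x-g,\qquad 0\le\operatorname{Var}X=\E X-lf .
\]
Thus $\min(l,f)\le\sqrt x$. Since $g\ge x/\rho-U$,
\[
l\le(x-g)^++\sqrt x\le x(1-1/\rho)^++U+\sqrt x .
\]
There are at most $2m/d=2\lambda/(\rho\kappa)$ blocks. Sum over them, apply the Cauchy--Schwarz inequality to the square roots, and divide by $\lambda$. \qed

\section{Proof of Lemma~\ref{lem:blocks}}
\label{pf:blocks}

Fix the allocation. Counting both requests and withholdings, slots of $B$ are taken with intensity exactly $r_B(y_B(t-))$. No two slots are taken at once, and the holding times are independent with law $G$. These properties determine the law of the process. It is therefore the law of independent loss systems with the arrival rates \eqref{eq:rates}.

We use the insensitivity theorem for such systems \cite{Brumelle,Zachary}. Suppose there are $g$ slots, service times are i.i.d.\ with unit mean, and arrivals occur at rate $r(y)$ when $y$ slots are free, with $r(0)=0$. Then the stationary law $\pi$ of the number of free slots satisfies
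\begin{equation}
\pi(y+1)\,r(y+1)=\pi(y)\,(g-y),\qquad0\le y<g .
\label{eq:balance}
\end{equation}
Each block regenerates when it empties, and its cycles have finite mean and contain an exponential idle period. So $y_B(t)$ converges in law to $\pi$, and $\mathbf y(t)$ converges to the product law.

Taking $y=0$ in \eqref{eq:balance} gives $\pi(0)=p_i\pi(1)\le p_i$. For $y\ge1$ it gives $\pi(y+1)\le z\pi(y)$, where $z=Hw_i/2\le1/2$. Hence $\Prob(y_B\ge k)\le z^{k-1}$ for $k\ge1$, and $\E y_B\le1/(1-z)\le1+Hw_i$. Summing \eqref{eq:balance} over $y$ gives the last identity. \qed

\section{Proof of Theorem~\ref{thm:reserve}}
\label{pf:reserve}

We use the following Chernoff bound. If $X$ is Poisson or a sum of independent indicators, and $\E X\le\mu\le x$, then
\begin{equation}
\Prob(X\ge x)\le e^{x-\mu}(\mu/x)^x\le e^{-(x-\mu)^2/(2x)} .
\label{eq:chernoff}
\end{equation}

Throughout, $\kappa$ is large in terms of $U$. The hypotheses $d\ge M^{10}$ and $m\ge d\kappa^2$ give
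\begin{equation}
\begin{gathered}
H\le L\le M,\qquad \kappa^2\le b\le\Big(1+\frac4M\Big)\frac N\kappa,\qquad ab\le\frac{2M}d,\\
w_i\ge\frac1{HM^2},\qquad p_i\ge\frac1{4\sqrt{\min(d,\kappa)}} .
\end{gathered}
\label{eq:sizes}
\end{equation}
Each target size is at least $\kappa/(2HM^2)\ge2U$, so $g_B$ is within a factor $2$ of its target. By \eqref{eq:rates}, a block $B$ of layer $i$ that is not full satisfies
\begin{equation}
\frac{w_ip_i}{2b}\le\frac{r_B(y_B)}N\le\frac4{Hb}=\frac1{64b}.
\label{eq:ratebounds}
\end{equation}

Call a state $\mathbf y$ \emph{good} if at most $2p_ib$ blocks of layer $i$ are full, for every $i$. For a set $T$ of blocks, let $t_i$ be the fraction of the blocks of layer $i$ that lie in $T$, and write
\[
\Pi(T)=\prod_{i=1}^Lt_i,\qquad r(T)=\frac1N\sum_{B\in T}r_B(y_B).
\]
Thus $\Pi(T)$ is the probability that a stream picks all its blocks in $T$. Let $R$ be the value of $r$ on the set of all blocks.

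\emph{Step 1: A deterministic inequality.}
We claim that in a good state,
\begin{equation}
\Pi(T)\le e^{-16}\quad\Longrightarrow\quad\Pi(T)\le\frac{r(T)}8+\frac\eta4 .
\label{eq:key}
\end{equation}
Let $Q_i=\prod_{i'\le i}(4p_{i'})$, so that $Q_{H+j}=2^{-H-\gamma_1-\dots-\gamma_j}$. We first check that
\begin{equation}
Q_L\le\eta/4,\qquad Q_{i-1}\le w_ip_i/32\quad\text{for }H<i\le L.
\label{eq:Q}
\end{equation}
If $\gamma_{\lceil\ell\rceil}=2^{\lceil\ell\rceil}+1$, this term alone exceeds $\log_2(1/\eta)$. Otherwise the last $\lceil(\log_2\kappa)/\bar\gamma\rceil$ terms all equal $\bar\gamma$, and their sum is at least $\log_2\kappa\ge\log_2(1/\eta)$. In both cases $Q_L\le2^{-H}\eta$.

Next, $\gamma_1\le3$ and $\gamma_{j+1}\le2\gamma_j-1$. By induction, $\gamma_j-\sum_{j'<j}\gamma_{j'}\le4-j$. For $i=H+j$ it follows that
\[
\frac{32\,Q_{i-1}}{w_ip_i}\le128H(j+1)^2\,2^{4-j-H}\le1 ,
\]
which completes the proof of \eqref{eq:Q}.

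If $t_i\le4p_i$ for all $i$, then $\Pi(T)\le Q_L\le\eta/4$. Otherwise let $i$ be the first layer with $t_i>4p_i$. As the state is good, $T$ contains at least $t_ib/2$ blocks of this layer that are not full. By \eqref{eq:ratebounds}, $r(T)\ge t_iw_ip_i/4$. If $i>H$, then \eqref{eq:Q} gives $\Pi(T)\le Q_{i-1}t_i\le r(T)/8$. If $i\le H$, then $t_i>1/2$ and
\[
\frac{r(T)}8\ge\frac1{1024H}=2^{-18}>e^{-16}\ge\Pi(T).
\]
This proves \eqref{eq:key}.

\emph{Step 2: The flow in a good state.}
Fix a good state $\mathbf y$. In this step, expectations are over the random allocation only. We show that
\begin{equation}
\E\,\Phi(\mathbf y)/N\ge\min(R,1)-2/\kappa .
\label{eq:flow}
\end{equation}
Let $\Phi_0$ be the maximum flow when no stream is discarded. Let $f(T)$ be the fraction of the traffic carried by streams that pick all their blocks in $T$. The max-flow min-cut theorem gives
\begin{equation}
\Phi_0/N=\min_T\big\{r(T)+\rho(1-f(T))\big\}.
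\label{eq:cut}
\end{equation}
Full blocks have rate zero, so we may restrict to sets $T$ that contain the set $Z$ of full blocks.

Both $f(T)$ and $1-f(T)$ are sums of independent variables with values in $[0,a]$, and $\E f(T)=\Pi(T)$. For any such sum $Y$, convexity gives
\begin{equation}
\E e^{Y/a}\le e^{(e-1)\E Y/a},\qquad \E e^{-Y/a}\le e^{-(1-1/e)\E Y/a}.
\label{eq:mgf}
\end{equation}
Let $\bar T$ be the complement of $T$, and let $x=|\bar T|/b=\sum_i(1-t_i)$. Then $\Pi(T)\le e^{-x}$. We distinguish two cases.

If $x\le16$, put $X_T=r(\bar T)-(1-f(T))$. Since $\rho\ge1$, the term of $T$ in \eqref{eq:cut} is at least $R-X_T$. By \eqref{eq:ratebounds}, $r(\bar T)\le x/64$. By concavity of $1-e^{-x}$,
\[
(1-1/e)(1-\Pi(T))\ge(1-1/e)(1-e^{-16})\frac x{16}\ge\frac x{32}.
\]
Hence \eqref{eq:mgf} and \eqref{eq:sizes} give
\[
\E e^{X_T/a}\le e^{-|\bar T|/(64ab)}\le\kappa^{-2|\bar T|}.
\]

If $x>16$, put $X_T=f(T)-r(T)/2-\eta/2$. Since $\rho\le2$, the term of $T$ in \eqref{eq:cut} is at least $\rho-\eta-2X_T=1-1/\kappa-2X_T$. By \eqref{eq:mgf} and \eqref{eq:key},
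\[
\E e^{X_T/a}\le\exp\frac{2\Pi(T)-r(T)/2-\eta/2}{a}\le e^{-r(T)/(4a)}\le\kappa^{-2|T\setminus Z|}.
\]
The last inequality holds because, by \eqref{eq:ratebounds} and \eqref{eq:sizes}, each block of $T\setminus Z$ contributes to $r(T)/(4a)$ at least
\[
\frac{w_ip_i}{8ab}\ge\frac{\sqrt d}{64HM^3}\ge\frac{M^2}{64H}\ge2\ln\kappa .
\]

Summing over both cases, $\sum_T\E e^{X_T/a}\le2(1+\kappa^{-2})^{Lb}$. By Jensen's inequality and \eqref{eq:sizes},
\[
\E\max_TX_T^+\le a\ln\Big(1+\sum_T\E e^{X_T/a}\Big)\le a\Big(\ln3+\frac{Lb}{\kappa^2}\Big)\le\frac{3abL}{\kappa^2}\le\frac1{\kappa^2}.
\]
Therefore $\E\Phi_0/N\ge\min(R,1)-1/\kappa-2/\kappa^2$.

It remains to account for discarded streams. Fix a stream and a layer. The number of other streams that pick the same block is binomial, with mean at most $(1+1/M)m/b\le(1-1/M)d$. By \eqref{eq:chernoff}, the stream is discarded with probability at most $Le^{-d/(2M^2)}\le\kappa^{-2}$. Removing a stream lowers the maximum flow by at most its rate. So $\E(\Phi_0-\Phi(\mathbf y))/N\le\rho/\kappa^2\le2/\kappa^2$, and \eqref{eq:flow} follows.

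\emph{Step 3: Averaging over the state.}
Requests are accepted with intensity $\Phi(\mathbf y(t))$. By Lemma~\ref{lem:blocks}, the throughput is therefore $N(1-\eps)=\E\Phi(\mathbf y)$, where $\mathbf y$ has the limiting product law and is independent of the allocation.

By Lemma~\ref{lem:blocks} and \eqref{eq:chernoff}, the state fails to be good with probability at most $\sum_ie^{-p_ib/4}$. This is at most $1/\kappa$, because $p_ib\ge\kappa^{3/2}/4$. Lemma~\ref{lem:blocks} and \eqref{eq:sizes} also give
\[
0\le1-\E R=\frac1N\sum_B\E y_B\le\frac{b(L+H)}N\le\frac{L+H+8}\kappa .
\]
By independence and \eqref{eq:ratebounds}, $\operatorname{Var}R\le\E R/(64b)\le\kappa^{-2}$. Since $\E R\le1$, we get $\E\min(R,1)\ge\E R-1/\kappa$. Averaging \eqref{eq:flow} now yields
\[
1-\eps\ge\E\min(R,1)-\frac3\kappa\ge1-\frac{L+H+12}\kappa .
\]
Finally, $(\log_2\kappa)/\bar\gamma\le2+2\ln\kappa/\ln d$, so $L\le H+\ell+4+2\ln\kappa/\ln d$. The theorem follows since $2H+16=528$. \qed

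\section{Proof of Theorem~\ref{thm:grid}}
\label{pf:grid}

Put $\nu=N/b$. Since $m\ge d^2$, we have $b\ge d$ and $\nu=(1+o(1))\kappa$. In particular $\nu/M^3\to\infty$. Every stream has rate at most $a\lambda=M\rho\kappa/d=o(\nu/M)$. The estimates below hold for all sufficiently large systems in the sequence.

\emph{Rows.}
The streams are dealt to the rows cyclically in nonincreasing order, so the total rates of any two rows differ by at most $a\lambda$. Each row therefore has rate at most $\lambda/b+a\lambda\le(\rho+1/M)\nu$. It has at least $(\rho+2/M)\nu$ slots.

The rows are independent loss systems, since each is fed only by its own streams. At any time, the occupancy of a row is at most that of an infinite-server queue with the same input. The latter is Poisson with mean at most $(\rho+1/M)\nu$. By \eqref{eq:chernoff}, a row is full with probability at most $q=e^{-\nu/(2M^2)}$.

As $b\ge d$, the streams of a column lie in distinct rows. At any time, the probability that at least $h$ of these rows are full is at most
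\begin{equation}
(dq)^h\le e^{-h\nu/(4M^2)}\le d^{-\nu}.
\label{eq:rows}
\end{equation}

\emph{Columns.}
A column admits a request only if the row of that request is full, and only while fewer than $h$ of its streams have a full row. Its admissions thus have predictable intensity at most $ha\lambda$. Add extra points, with independent service times of law $G$, to raise the intensity to exactly $ha\lambda$. The result is a Poisson process with i.i.d.\ service times. Hence the occupancy of the column is at any time stochastically dominated by a Poisson variable of mean $ha\lambda$.

The column has at least $g=(1-\rho-4/M)\nu$ slots. By \eqref{eq:chernoff}, it is full with probability at most
\begin{equation}
\Big(\frac{e\,ha\lambda}{g}\Big)^{g}=\Big(\frac{O((\ln d)^4)}{d}\Big)^{g}=d^{-(1-\rho-o(1))\kappa}.
\label{eq:cols}
\end{equation}

A request is blocked only if its column is full or at least $h$ streams of that column have a full row. Arrivals are Poisson and independent of the past, so $P$ is at most the sum of \eqref{eq:rows} and \eqref{eq:cols}. Neither bound depends on the popularities or on $G$. \qed

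\end{document}
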